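# Certifying the Asymptotic Jackknife: Error Bounds for Arbitrary Neural Networks from One Retraining

Claude

*Autonomous unpublished manuscript*

## Abstract

Five theorems are proved about turning single-fit estimates of generalization error into guarantees. The asymptotic jackknife is used to choose a small hold-out set, biased toward the points it predicts to be easy, and the network is retrained once without them. Theorem 1 gives an upper confidence bound on the risk that is valid for every sample size, distribution, architecture and training algorithm, even if the jackknife is wrong. Theorem 2 shows that when the jackknife is roughly right, holding out about $\sqrt n$ of the $n$ points gives width $n^{-1/2}$. This is the width from an independent test set of size $n$, whereas an ordinary hold-out of $\sqrt n$ points gives $n^{-1/4}$. Theorem 3 establishes the required accuracy for networks with as many weights as data points, trained into a locally convex well. Theorem 4 shows that both the size and the bias of the hold-out set are necessary. Theorem 5 gives finite-sample guarantees for Moody's criterion at local minima of any smooth network.

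## 1 INTRODUCTION

To choose an architecture one needs its generalization error, preferably without giving up data or training many times. Liu (1993), following Stone (1977), replaced each leave-one-out fit by a Newton step from the trained weights, and connected the result with Moody's effective number of parameters (Moody, 1992). The accuracy of this step has since been proved for convex problems in high dimension (Rad and Maleki, 2020; Bellec, 2026; Lin et al., 2026) and under local curvature conditions (Giordano et al., 2019; Rubinstein and Hopkins, 2026). Asymptotic confidence intervals are known for stable algorithms and particular models (Bayle et al., 2020; Park and Lee, 2026).

The user of a neural network can rarely confirm such hypotheses, and they matter. A formula evaluated at one minimum cannot see that this minimum was picked from many because it fits the noise. A hold-out set needs no hypotheses, but $k$ points give accuracy only $k^{-1/2}$. In section 2 we combine the unconditional validity of the hold-out with the accuracy of the jackknife, and show that the cost in data is optimal. Section 3 treats model selection and Moody's criterion. Each theorem is followed by the idea of its proof, and the complete arguments are in section 4.

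Several ingredients are borrowed. Products with mean one are a standard route to confidence bounds (Waudby-Smith and Ramdas, 2024), and they may be averaged over data splits (Wasserman et al., 2020; Vovk and Wang, 2021). The step taken here is to estimate that average from a single split, by importance sampling guided by the jackknife. The resulting formula resembles prediction-powered inference (Angelopoulos et al., 2023), where the predictor must be independent of the sample. The closest assumption-free bounds are those of Blum et al. (1999), Mhammedi et al. (2019) and Wu et al. (2024). To reach order $n^{-1/2}$ they use fits that omit a fixed fraction of the data.

## 2 AUDITED JACKKNIFE ESTIMATOR

Let $\omega=(z_1,\dots,z_n)$ be independent and identically distributed, and let $\omega_{-B}$ be $\omega$ without the points indexed by $B$. A training algorithm is any measurable map from data sets to weights. Its outputs on $\omega$ and $\omega_{-B}$ are $\hat\theta$ and $\hat\theta_{-B}$. A random seed, if there is one, is independent of the data and common to all runs. The error $e(\theta,z)$ lies in $[0,1]$, and the risk is $r(\theta)=E_z\,e(\theta,z)$.

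Suppose the algorithm minimizes a smooth criterion $C_\omega=C_{\omega_{-i}}+C_i$. The asymptotic jackknife estimator¹ and its cross-validation criterion are

$$\tilde\theta_{-i}=\hat\theta+\big(\nabla^2C_{\omega_{-i}}(\hat\theta)\big)^{-1}\nabla C_i(\hat\theta),\qquad f_i=e(\tilde\theta_{-i},z_i),\qquad \mathcal T=\frac1n\sum_i f_i. \tag{1}$$

We call the $f_i$ *forecasts*. In theorems 1 and 2 they may be any functions of $\omega$ with values in $[0,1]$.

Fix $\delta\in(0,1)$, $\lambda\in(0,\frac12]$ and $1\le k\le n/2$. Put $q=k/n$ and $\Lambda=\log(1/\delta)$. The *audit* has three steps.

1. Compute $a_i=(1-\lambda f_i)/(1-\lambda\mathcal T)$ and $Z=\prod_{i=1}^n(1-q+qa_i)$.
2. Put each index $i$ into a set $D$, independently, with probability $q_i=qa_i/(1-q+qa_i)$. Its size $K$ is about $k$.
3. Train on $\omega_{-D}$ and define $U$ by

$$1-\lambda U=(1-\lambda\mathcal T)\left\{\delta Z\prod_{i\in D}\frac{1-\lambda e(\hat\theta_{-D},z_i)}{1-\lambda f_i}\right\}^{1/K}. \tag{2}$$

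If $K=0$, or if this value exceeds 1, set $U=1$. We write $r_D=r(\hat\theta_{-D})$.

**Theorem 1** *For every distribution, algorithm and choice of forecasts,*

$$P(r_D>U)\le\delta.$$

*Suppose instead that $\hat\theta_{-D}$ is chosen, with knowledge of all of $\omega$, from a list of at most $N$ vectors determined by $\omega_{-D}$. Then the probability is at most $N\delta$.*

Proof. The factors $Z$ and $a_i$ exactly cancel the dependence of $D$ on the data.

*Remark*: For orientation, expanding equation 2 for small $\lambda$ and good forecasts gives

$$U\approx\mathcal T+\frac1K\sum_{i\in D}\big(e(\hat\theta_{-D},z_i)-f_i\big)+\frac{\Lambda}{\lambda k}+\frac{\lambda k}{2n}\hat v,\qquad \hat v=\frac1n\sum_i(f_i-\mathcal T)^2.$$

The confidence term is of order $1/k$ rather than $1/\sqrt k$. In general the second run must start afresh. By the second statement it may start from $\hat\theta$, at the price of counting the local minima. This price is zero for a strictly convex criterion.

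Two quantities govern the width. Let $\theta_i=\hat\theta_{-(D\cup\{i\})}$, and let $f_j^{(i)}$ be the forecasts computed from $\omega_{-i}$. The *inaccuracy* $\Delta$ and the *sensitivity* $S$ are defined by

$$\Delta^2=\frac1n\sum_iE\Big[(f_i-e(\theta_i,z_i))^2+(\mathcal T-r(\theta_i))^2\Big],$$

$$S^2=\frac1n\sum_iEs_i^2,\qquad s_i^2=\sum_{j\ne i}(f_j-f_j^{(i)})^2.$$

**Theorem 2** *(a) For an absolute constant $C$,*

$$E(U-r_D)_+\le C\left\{\frac{1+\Lambda}{\lambda k}+\frac{\lambda k}{n}(1+S^2)+\lambda\Delta^2\right\}. \tag{3}$$

*(b) Fix $\delta$ and $v>0$, and let $n\to\infty$ with $\lambda\to0$ and $\lambda k=\sqrt{2n\Lambda/v}$. If $\limsup E\hat v\le v$, $S\to0$ and $\Delta^2=o(k/n)$, then*

$$E(U-r_D)\le(1+o(1))\sqrt{2v\Lambda/n}. \tag{4}$$

Proof. The width is controlled by a log likelihood ratio, whose first-order term nearly vanishes in expectation.

*Remark*: The inaccuracy enters equation 3 squared. With $\lambda=\frac12$, $k=\sqrt n$ and bounded $S$, forecasts accurate to $n^{-1/4}$ give a bound accurate to $n^{-1/2}$. Equation 4 is the leading term of Bernstein's bound for an independent test set of size $n$, including its constant. The value $v=\frac14$ is always admissible.

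*Example 1*: Let

$$C_\omega(\theta)=\sum_i\ell(A_{z_i}\theta,z_i)+\tfrac12\theta^\top\Omega\theta,\qquad e(\theta,z)=e_0(A_z\theta,z).$$

Here $A_z$ is an $m\times p$ matrix, $p$ is arbitrary, and $\ell$ need not be convex. Write $A_i=A_{z_i}$. Suppose the derivatives in the first argument are bounded by $L$, for orders 1 to 3 in the case of $\ell$ and orders 1 and 2 in the case of $e_0$. Suppose also that $E|A_zu|^4\le L|u|^4/n^2$ for every $u$. Finally, suppose the following hold on an event $\mathcal G$ of probability at least $1-n^{-2}$, for all $B$ with $|B|\le4k+1$.

- **(A)** $\|\sum_{i\le n}A_i^\top A_i\|\le L$ and $\|\sum_{i\in B}A_i^\top A_i\|\le\tau\le L$.
- **(B)** $\hat\theta_{-B}$ is a stationary point of $C_{\omega_{-B}}$ in a convex set $\mathcal V(\omega)$ not depending on $B$, and $\nabla^2C_{\omega_{-B}}\succeq I/L$ on this set.

The model covers networks with $d$ inputs and smooth layers of bounded width and depth, subject to the derivative bounds. Take $\theta=\sqrt n\,(W,V)$ and $A_z\theta=(Wx,V)$, where $W$ is the first layer and $V$ collects the later weights. For isotropic sub-Gaussian inputs with $d=O(n)$, standard matrix norm bounds give (A) with $\tau=O((d+k\log n)/n)$ (Vershynin, 2018).

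Condition (B) says that training falls into the same well when a few points are removed. It places no restriction on the other minima. It is automatic for the minimizer of a convex loss with $\Omega\succeq I/L$.

**Theorem 3** *In example 1, let $k\ge\sqrt n$ and use the forecasts of equation 1. With $C$ depending only on $L$ and $m$,*

$$S^2\le C\Big(\tau+\frac1n\Big),\qquad \Delta^2\le C\Big(\frac{\tau k}{n}+\frac1k\Big),\qquad E|r_D-r(\hat\theta)|\le\frac{Ck}{n}. \tag{5}$$

*Hence $\lambda=\frac12$ and $k=\sqrt{n(1+\Lambda)}$ give*

$$E(U-r_D)_++E|r_D-r(\hat\theta)|\le C\sqrt{(1+\Lambda)/n}.$$

*If $\tau\to0$ and $k/\sqrt n\to\infty$, the conditions on $S$ and $\Delta$ in theorem 2(b) hold.*

Proof. Expand around the fit that omits $z_i$, and use the fact that $D\setminus\{i\}$ depends only weakly on $z_i$.

To see what is necessary, consider any *two-run procedure of size $k$*. It sees the data and the output on $\omega$, chooses a set $D$ with $|D|\le k$, sees the output on $\omega_{-D}$, and announces $U$. It has no other access to the algorithm. Call it *valid* if $P(r_D>U)\le\delta$ for all distributions and all randomized algorithms. Call it *blind* if $D$ is independent of the data and the first output.

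**Theorem 4** *Consider binary classification on an infinite input space, and a valid two-run procedure of size $k\ge2$. There are a distribution and a constant algorithm for which*

$$P\big(U\ge r_D+\gamma\big)\ge1-2\sqrt\delta,$$

*with $\gamma=1/(2k)$. If the procedure is blind, this holds with $\gamma=1/(2\sqrt k)$.*

Proof. An algorithm that overfits by $\gamma$ can imitate a constant algorithm in both runs.

Thus width $n^{-1/2}$ requires holding out of order $\sqrt n$ points. With a uniformly random split it requires of order $n$ points, even when the forecasts are perfect.

## 3 MODEL SELECTION AND MOODY'S CRITERION

*Example 1* (continued): Audit each of $M$ architectures at level $\delta/M$, with $\lambda=\frac12$ and $k=\sqrt{n(1+\log(M/\delta))}\le n/2$. Keep the retrained network with the smallest $U$. By theorem 1, outside an event of probability $\delta$, its risk is at most every one of the $M$ bounds.

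Now suppose that some one architecture satisfies the conditions of theorem 3. Outside the same event, the selected risk exceeds the risk of that architecture, trained on all the data, by at most a random amount of mean

$$C\sqrt{(1+\log(M/\delta))/n}. \tag{6}$$

Nothing is assumed about the competitors, whose jackknife estimates may be arbitrarily optimistic.

The audit makes the data slightly less favorable to the fit and checks whether the fit returns. For Moody's criterion this can be done without removing any point. Let the inputs be fixed and $y=\mu+\epsilon$, with $\epsilon\sim\mathcal N(0,\sigma^2I_n)$ and $\mu$ arbitrary. Let

$$\mathcal U(\theta)=|y-\eta(\theta)|^2+g(\theta),$$

where the output vector $\eta$ and the penalty $g$ are any $C^2$ functions on $\mathbb R^p$. A *minimum* will mean a stationary point with positive definite Hessian. At a minimum, put

$$J=2\,\partial\eta\,(\nabla^2\mathcal U)^{-1}\partial\eta^\top,\qquad \mathcal M=|y-\eta|^2+2\sigma^2\operatorname{tr}J,\qquad \mathcal L=|\eta-\mu|^2,$$

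where $\partial\eta$ is the Jacobian. Then $\operatorname{tr}J$ is the effective number of parameters, $\mathcal M$ is Moody's criterion, and $\mathcal L$ is the loss.

For $\beta<1$, let $\alpha=1/(1-\beta)$ and rescale the residuals to $y'=\eta+\alpha(y-\eta)$. The same $\theta$ is then stationary for

$$\mathcal U_\alpha=|y'-\eta(\cdot)|^2+\alpha g.$$

**Theorem 5** *(a) Fix $\beta\in(0,1)$ and any algorithm that maps responses to weights. With probability at least $1-\delta$, every minimum which the algorithm returns when given that minimum's $y'$ satisfies*

$$(1-\beta)\mathcal L\le|y-\eta|^2-|\epsilon|^2+\frac{2\sigma^2}{\beta}\Big(\Lambda-\log|\det(I-\beta J)|\Big). \tag{7}$$

*(b) Let $N$ bound the expected number of nondegenerate stationary points of $\mathcal U_\alpha$ when $y'\sim\mathcal N(\mu,\alpha^2\sigma^2I)$, for all $\alpha\in[\frac23,2]$. Fix $\beta\in(0,\frac14]$. With probability at least $1-\delta$, every minimum satisfies*

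$$\big|\mathcal M-|\epsilon|^2-\mathcal L\big|\le8\beta\big(\mathcal L+\sigma^2\operatorname{tr}J^2\big)+\frac{2\sigma^2}{\beta}\log\frac{2N}{\delta}. \tag{8}$$

Proof. Change variables from $y$ to $y'/\alpha$. The Jacobian is $\det(I-\beta J)$, and the preimages correspond to stationary points.

*Remark*: The term $|\epsilon|^2$ is common to all architectures. When $\beta\|J\|\le\frac12$, we have $-\beta^{-1}\log\det(I-\beta J)=\operatorname{tr}J+O(\beta\operatorname{tr}J^2)$. So part (a) certifies Moody's criterion with one retraining.

Part (b) needs no retraining, and holds jointly for several architectures with $N$ the total count. It gives the kind of uniform relative accuracy that Li (1987) obtained for linear estimators. Hansen and Sokol (2014) showed that the criterion is optimistic on average for nonconvex least squares, and Bellec and Zhang (2021) found its variance for weakly differentiable estimators. Gaussian change of variables with multiplicities is classical (Üstünel and Zakai, 2000).

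## 4 DETAILED PROOFS

We begin with two lemmas. Constants $C,c>0$ are absolute, except that they depend on $L$ and $m$ in lemma 2 and theorem 3. We use repeatedly that

$$\sum_ia_i=n,\qquad \tfrac12\le a_i\le2,\qquad |a_i-1|\le2\lambda,\qquad \tfrac q2\le q_i\le\min(2q,\tfrac23).$$

**Lemma 1** *Let $Q_i$ be the law of $D\setminus\{i\}$ given $\omega$. There is a law $Q_i'$, depending only on $\omega_{-i}$, such that both $\chi^2$ divergences between $Q_i$ and $Q_i'$ are at most $\exp(x_i)-1$, where $x_i=Cq\lambda^2(s_i^2+1/n)$.*

Proof. Define $a_j'$ and $q_j'$ as in the audit, from $f_j^{(i)}$ and $\mathcal T'=\frac1n\sum_{j\ne i}f_j^{(i)}$. Let $Q_i'$ be the corresponding product law. Then $|\mathcal T-\mathcal T'|\le s_i/\sqrt n+1/n$, and

$$|q_j-q_j'|\le Cq\lambda\big(|f_j-f_j^{(i)}|+|\mathcal T-\mathcal T'|\big).$$

Both $q_j(1-q_j)$ and $q_j'(1-q_j')$ are at least $q/6$. In either direction, therefore,

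$$1+\chi^2\le\prod_{j\ne i}\big(1+6(q_j-q_j')^2/q\big)\le\exp(x_i).\qquad\square$$

**Lemma 2** *In example 1, the following hold on $\mathcal G$.*

*(i) If $B\subset B'$ and $|B'|\le4k+1$, then $|\hat\theta_{-B}-\hat\theta_{-B'}|^2\le C\tau|B'\setminus B|$.*

*(ii) Let $i\notin B$ and $|B|\le4k$. Write $\theta=\hat\theta_{-B}$ and $\vartheta=\hat\theta_{-(B\cup\{i\})}$. Let $H$ be the Hessian of the criterion that omits $B\cup\{i\}$, and put*

$$\Gamma=H(\vartheta)^{-1},\quad u=\nabla\ell(A_i\theta,z_i),\quad c_l=\|A_l\Gamma A_i^\top\|,\quad w^2=\sum_{l\notin B\cup\{i\}}c_l^4.$$

*Then $|\theta-\vartheta+\Gamma A_i^\top u|\le Cw$. If $B$ is empty, then also $|\tilde\theta_{-i}-\vartheta|\le Cw$.*

*(iii) $s_i^2\le C\tau$ for every $i$.*

Proof. (i) By (A), the gradient of $C_{\omega_{-B'}}$ at $\hat\theta_{-B}$ has squared norm at most $L^2\tau|B'\setminus B|$. Apply strong convexity on $\mathcal V$.

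(ii) Let $h=\theta-\vartheta$, and let $\bar H$ be the average of $H$ on the segment from $\vartheta$ to $\theta$. Stationarity gives $h=-\bar H^{-1}A_i^\top u$. Put $X^2=\sum_{l\notin B\cup\{i\}}|A_lh|^2c_l^2$.

Let $H'$ be either $\bar H$ or $H(\theta)$. Then $H(\vartheta)-H'=\sum_lA_l^\top E_lA_l$ with $\|E_l\|\le L|A_lh|$. By (A),

$$|(H'^{-1}-\Gamma)A_i^\top u|=|H'^{-1}(H(\vartheta)-H')\Gamma A_i^\top u|\le CX.$$

Thus $R=h+\Gamma A_i^\top u$ has norm at most $CX$. For empty $B$, so does

$$\tilde\theta_{-i}-\vartheta=R+(H(\theta)^{-1}-\Gamma)A_i^\top u.$$

It remains to show $X\le Cw$. Substituting $h=R-\Gamma A_i^\top u$ into $X$ gives $X\le Lw+C_1X\max_lc_l$. If $\max_lc_l\le1/(2C_1)$, then $X\le2Lw$. Otherwise $w\ge\max_lc_l^2\ge c$, and the trivial bound $X\le C$ suffices.

(iii) Take $B$ empty. For $j\ne i$, let

$$\Gamma_j=\nabla^2C_{\omega_{-j}}(\theta)^{-1},\qquad \Gamma_j'=\nabla^2C_{\omega_{-\{i,j\}}}(\vartheta)^{-1}.$$

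Equation 1 gives

$$|f_j-f_j^{(i)}|\le C|A_jh|+C\|A_j(\Gamma_j-\Gamma_j')A_j^\top\|.$$

The squares of the first term sum to at most $C\tau$, by (A) and (i).

By the resolvent identity, the norm in the second term is at most $\sum_l\kappa_{jl}d_l$. Here $\kappa_{jl}=\|A_j\Gamma_jA_l^\top\|\,\|A_j\Gamma_j'A_l^\top\|$, $d_i=L$, and $d_l=L|A_lh|$ for $l\ne i$. In particular $\sum_ld_l^2\le C$.

The row sums of $\kappa$ are at most $C\tau$, by (A) and the Cauchy-Schwarz inequality. For the column sums, use

$$A_j\Gamma_j=\big(I+A_j\Gamma_jA_j^\top\nabla^2\ell(A_j\theta,z_j)\big)A_j\,\nabla^2C_\omega(\theta)^{-1},$$

and the same identity for $\Gamma_j'$ with $\omega_{-i}$ and $\vartheta$. The first factor is bounded, and the last does not depend on $j$. So the column sums are also at most $C\tau$. Schur's test now bounds the sum of squares of the second term by $C\tau^2$. $\square$

**Proof of Theorem 1.** Condition on the seed. Let $\pi(B)=q^{|B|}(1-q)^{n-|B|}$. Step 2 of the audit gives

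$$P(D=B\mid\omega)=\pi(B)\,Z^{-1}\prod_{i\in B}a_i.$$

For every $i$, define

$$b_i=\frac{1-\lambda e(\theta_i,z_i)}{1-\lambda r(\theta_i)},\qquad\text{and put}\qquad W=Z\prod_{i\in D}\frac{b_i}{a_i}.$$

Since $\theta_i=\hat\theta_{-D}$ for $i\in D$,

$$EW=\sum_B\pi(B)\,E\prod_{i\in B}\frac{1-\lambda e(\hat\theta_{-B},z_i)}{1-\lambda r(\hat\theta_{-B})}=1. \tag{9}$$

Indeed, for each fixed $B$, the factors are independent with mean one given $\omega_{-B}$.

For $K\ge1$, equation 2 reads

$$1-\lambda U=(1-\lambda r_D)(\delta W)^{1/K}. \tag{10}$$

Hence $r_D>U$ implies $W>1/\delta$, and Markov's inequality applies. For a list, bound the product for the chosen vector by the sum of the products over the list. This gives $EW\le N$. $\square$

**Proof of Theorem 2.** Let $t=\lambda q$. We first show that

$$E(-\log W)\le\frac{nt^2}{2}\left\{E\hat v+C\Big(\lambda+\Delta+S^2+\frac1n+\frac{\Delta^2}{q}\Big)\right\}. \tag{11}$$

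We have $\sum_i(a_i-1)=0$ and $|q(a_i-1)|\le\lambda$. Taylor's formula therefore gives

$$-\log Z\le\tfrac12(1+C\lambda)nt^2\hat v.$$

Given $\omega$, the number $b_i\in[\frac12,2]$ depends only on $D\setminus\{i\}$. Thus

$$E\sum_{i\in D}\log\frac{a_i}{b_i}=\sum_iE\Big[q_i\log\frac{a_i}{b_i}\Big].$$

We use three estimates:

$$\log\frac{a_i}{b_i}\le\frac{a_i-b_i}{a_i}+4(a_i-b_i)^2,\qquad \Big|\frac{q_i}{a_i}-q\Big|\le Cq^2\lambda,\qquad \sum_iE(a_i-b_i)^2\le Cn\lambda^2\Delta^2.$$

Together with $\sum_ia_i=n$, they bound the last sum by

$$q\sum_iE(1-b_i)+Cnt^2\Delta+Cnq\lambda^2\Delta^2. \tag{12}$$

If $D\setminus\{i\}$ were drawn from $Q_i'$, then $\theta_i$ would be independent of $z_i$, and $b_i$ would have mean one. Hence

$$|Eb_i-1|\le E\,\big|E_{Q_i}b_i-E_{Q_i'}b_i\big|.$$

Fix $\omega$, so that $a_i$ is a constant. If $x_i\le1$, lemma 1 and the Cauchy-Schwarz inequality bound the inner difference by $\{2x_iE_{Q_i}(b_i-a_i)^2\}^{1/2}$. If $x_i>1$, it is at most $2x_i$. Consequently

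$$|Eb_i-1|\le2Ex_i+E(a_i-b_i)^2.$$

Inserting this into equation 12 proves equation 11.

Now let $Y=\Lambda-\log W$. Equation 10 and the inequality $1-\exp(-x)\le x$ give, for $K\ge1$,

$$U-r_D\le(1-\lambda r_D)\frac{Y}{\lambda K}. \tag{13}$$

Also $U-r_D\le1$ always.

(a) Since $E(\log W)_+\le EW=1$, we have $EY_+\le\Lambda+1+E(-\log W)$. Chernoff's bound gives $K\ge k/4$ outside an event of probability $\exp(-k/16)\le C/(\lambda k)$. Equations 11 and 13, with $nt=\lambda k$ and $\Delta\le\sqrt2$, yield equation 3.

(b) Here $nt^2=2\Lambda/v$, so equation 11 gives $EY\le2\Lambda+o(1)$. Because $EW=1$, the negative part of $Y$ is bounded in $L^2$. In particular $E|Y|$ is bounded.

Since $q_i=q(1+O(\lambda))$, the factor $(1-\lambda r_D)k/K$ is $1+o(1)$ uniformly, outside an event of probability $o(n^{-1/2})$. Use equation 13 off this event and $U-r_D\le1$ on it. We obtain $E(U-r_D)\le(2\Lambda+o(1))/(\lambda k)$, which is equation 4. $\square$

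**Proof of Theorem 3.** The bound on $S$ follows from lemma 2(iii), since $s_i^2\le n$ off $\mathcal G$. The events $\mathcal G^c$ and $\{K>4k\}$ have probability at most $C/n^2$. Their contributions below are absorbed in the stated bounds. The moment condition gives

$$|\nabla r|\le C/\sqrt n,\qquad \|\nabla^2r\|\le C/n. \tag{14}$$

*Decoupling.* Let $B$ be $D\setminus\{i\}$, an independent thinning of it, or a fixed set not containing $i$. Let $F(\omega_{-i},B,z)\ge0$ satisfy $E_zF^2\le\rho^2$ for all values of its first two arguments. Then

$$E\big[1_{\mathcal G}F(\omega_{-i},B,z_i)\big]\le C\rho. \tag{15}$$

To see this, note that on $\mathcal G$ the divergences in lemma 1 are bounded, by lemma 2(iii), and thinning does not increase them. Apply the Cauchy-Schwarz inequality given $\omega$ to pass to $Q_i'$, and then Jensen's inequality. Under $Q_i'$ the point $z_i$ is independent of $(\omega_{-i},B)$.

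In each application, we set $F=0$ when a bound that holds on $\mathcal G$ and involves only $\omega_{-i}$ fails. With this convention $\|A_l\Gamma\|\le C$ in lemma 2(ii), so $E_{z_i}w^2\le C/n$.

*The inaccuracy.* Lemma 2(ii) gives $E(f_i-e(\hat\theta_{-i},z_i))^2\le C/n$. Apply equation 15 to

$$F=|A_z(\hat\theta_{-(B\cup\{i\})}-\hat\theta_{-i})|^2.$$

By lemma 2(i) and the moment condition we may take $\rho=C\tau k/n$. Therefore

$$E\big(f_i-e(\hat\theta_{-(B\cup\{i\})},z_i)\big)^2\le C(\tau k+1)/n, \tag{16}$$

both for $B=D\setminus\{i\}$ and for fixed $B$ with $|B|\le4k$. This bounds the first part of $\Delta^2$.

For the second part, divide the indices into fixed blocks of size between $k$ and $4k$. On a block $B$, compare successively

- the average of $f_i$,
- the average of $e(\hat\theta_{-B},z_i)$,
- the risk $r(\hat\theta_{-B})$,
- the risk $r(\hat\theta)$.

The first mean squared difference is bounded by equation 16. The second is at most $1/k$, by independence. The third is at most $C(\tau k+1)/n$, by equation 14 and lemma 2(i). Averaging over the blocks gives

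$$E(\mathcal T-r(\hat\theta))^2\le C(\tau k/n+1/k).$$

Equation 14 and lemma 2(i) also let us replace $r(\hat\theta)$ by $r(\theta_i)$.

*The change in risk.* Give all indices independent uniform times, and remove the points of $D$ in that order. Let $B_i$ consist of the points of $D\setminus\{i\}$ that are earlier than $i$. Since $q_i\le2q$,

$$E|r_D-r(\hat\theta)|\le2q\sum_iE\big|r(\hat\theta_{-B_i})-r(\hat\theta_{-(B_i\cup\{i\})})\big|.$$

By lemma 2 and equation 14, the $i$th difference is at most

$$F=L|A_i\Gamma\nabla r(\vartheta)|+Cw/\sqrt n+C/n.$$

Given $B_i$, neither $\Gamma$ nor $\vartheta$ depends on $z_i$. So equation 15 applies with $\rho=C/n$, and the sum is at most $Cq$. This proves equation 5. The remaining assertions follow by substitution in theorem 2. $\square$

**Proof of Theorem 4.** Let the inputs be uniform on a set of $I$ points, and let $h$ range over the $2^I$ classifiers on it with values $\pm1$. For a set $B$ of sample indices, put

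$$V_B(h)=\prod_{i\in B}\big(1+2\gamma y_ih(x_i)\big).$$

Write $V$ for the product over all indices. We compare two situations.

In the first, $h$ is uniformly random, the label equals $h(x)$ with probability $\frac12+\gamma$, and the algorithm always returns $h$. Its risk is $\frac12-\gamma$.

In the second, the labels are fair coins, so every classifier has risk $\frac12$. The seed consists of independent standard exponential variables $\xi_h$. Given the points indexed by $B$, the algorithm returns the minimizer of $\xi_h/V_B(h)$. This is the coupling of the Poisson matching lemma (Li and Anantharam, 2021).

When the sampled inputs are distinct, $\sum_hV_B(h)=2^I$ for every $B$. The first output in the second situation then equals $h$ with probability $2^{-I}V(h)$. On this event, the data and the first output have the same joint law in both situations.

For fixed $\omega$ with distinct inputs and fixed $D$, the probability that both runs return $h$ is

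$$\left\{\sum_{h'}\max\Big(\frac{V(h')}{V(h)},\frac{V_{D^c}(h')}{V_{D^c}(h)}\Big)\right\}^{-1}\ge\frac{2^{-I}V(h)}{1+V_D(h)}.$$

The procedure's choice of $D$ is independent of the seed, given $\omega$ and the first output. So the second run repeats the first with conditional probability at least $1/(1+V_D(h))$. When it does, the procedure sees exactly what it would see in the first situation.

Let $\mathcal A$ be the event that the inputs are distinct and $U<\frac12$. Take all probabilities below in the first situation. Validity in the second situation gives

$$E\big[1_{\mathcal A}/(1+V_D(h))\big]\le\delta.$$

The Cauchy-Schwarz inequality then gives $P(\mathcal A)^2\le\delta(1+EV_D(h))$.

We always have $V_D\le(1+2\gamma)^k$. For a blind procedure, $EV_D\le(1+4\gamma^2)^k$. With the stated values of $\gamma$, each bound is at most $\exp(1)$. Therefore

$$P(U<\tfrac12)\le\sqrt{(1+\exp(1))\delta}+n^2/I\le2\sqrt\delta$$

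for large $I$. This is an average over $h$, so it holds for some fixed $h$. $\square$

**Proof of Theorem 5.** Consider the pairs $(y,\theta)$ with $\theta$ a minimum. By the implicit function theorem, they form a countable disjoint union of Borel pieces of $C^1$ graphs $\theta(y)$. On each piece $\partial\eta(\theta(y))/\partial y=J\succeq0$.

Put $u=\eta-\mu$ and $\epsilon'=\epsilon-\beta u$. Then $y'=\mu+\alpha\epsilon'$, and the map $y\mapsto\epsilon'$ has Jacobian $\det(I-\beta J)$. The pair $(y',\theta)$ determines $y$. Moreover,

$$\nabla^2\mathcal U_\alpha(\theta)=\alpha\big(\nabla^2\mathcal U-2\beta\,\partial\eta^\top\partial\eta\big),$$

which is invertible exactly when $\det(I-\beta J)\ne0$.

Apply the area formula on each piece to the Gaussian density of $\epsilon'$, and add the results. For every $\beta<1$ and every measurable $\psi\ge0$,

$$E\sum_{\theta}|\det(I-\beta J)|\exp\Big(\frac{\beta\epsilon^\top u-\beta^2\mathcal L/2}{\sigma^2}\Big)\psi(y',\theta)\le E'{\sum_\theta}'\,\psi(y',\theta). \tag{17}$$

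The sum on the left is over minima of $\mathcal U$. On the right, $y'\sim\mathcal N(\mu,\alpha^2\sigma^2I)$ and the sum is over nondegenerate stationary points of $\mathcal U_\alpha$.

(a) Let $\psi$ indicate that the algorithm maps $y'$ to $\theta$. The right side of equation 17 is then at most 1. With probability at least $1-\delta$, every term on the left is at most $1/\delta$. Take logarithms and use $\mathcal L=|y-\eta|^2-|\epsilon|^2+2\epsilon^\top u$ to obtain equation 7.

(b) Take $\psi=1$, and use a parameter $b\in[-2\beta,2\beta]$ in place of $\beta$. The right side is at most $N$. Let $X=\epsilon^\top u/\sigma^2-\operatorname{tr}J$, and let $\nu_j\ge0$ be the eigenvalues of $J$. The logarithm of a term on the left is

$$bX-\frac{b^2\mathcal L}{2\sigma^2}+\sum_j\big(\log|1-b\nu_j|+b\nu_j\big).$$

For $c>0$, the average of $\log|1-x|+x$ over $[0,c]$ is at least $-c^2$. Indeed, for $c\le1$ it equals $-\sum_{j\ge2}c^j/(j(j+1))$. For $c>1$ it equals $c^{-1}(c-1)\log(c-1)-1+c/2$, which exceeds $-1$. The same bound holds over $[-c,0]$, because $\log(1+x)-x\ge-x^2/2$ for $x\ge0$.

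Average equation 17 over $b\in[0,2\beta]$, and separately over $b\in[-2\beta,0]$. Jensen's inequality gives

$$E\sum_\theta\exp\Big(\pm\beta X-4\beta^2\big(\mathcal L/\sigma^2+\operatorname{tr}J^2\big)\Big)\le N.$$

Markov's inequality and the identity $\mathcal M-|\epsilon|^2-\mathcal L=-2\sigma^2X$ give equation 8. For several architectures, add the expectations before applying Markov's inequality. $\square$

## 5 SUMMARY

We have shown that one retraining, on a subsample chosen with the help of the asymptotic jackknife, gives a risk bound that is valid for every network and training algorithm. When the forecasts are accurate and insensitive to single points, the bound has the precision of a test set of size $n$ and costs only about $\sqrt n$ points. No two-run procedure needs fewer, up to a constant. A related change of variables gives finite-sample guarantees for Moody's criterion.

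The risk bound is one-sided and concerns the retrained network. Its validity is unconditional, but its width is not: if the second run reaches an unrelated minimum, the bound can be wide. For nonconvex training, theorem 3 assumes rather than proves that the runs reach the same well. Theorem 5 requires Gaussian noise and concerns the error at the training inputs.

## Footnote

¹ Equation 1 of Liu (1993) is printed with the opposite sign. We use the sign that its proof gives. If the Hessian is singular, take $\tilde\theta_{-i}=\hat\theta$.
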